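# A Short Proof that MAX-SAT Models Generalize across Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimisation models are often learned from decisions taken under temporary restrictions, or *contexts*, and then used under different ones. Kumar, Kolb, Teso and De Raedt showed that MAX-SAT models learned by empirical risk minimization generalize to a new context whenever the observed contexts are representative of it. Their proof rests on Vapnik-Chervonenkis theory. We give a half-page proof whose only tool is Chebyshev's inequality. If the ground truth is in the hypothesis class, as their definition of representativeness assumes, we obtain their bound with or without label noise, and even exact recovery of the optima. If it is not, we show that the bound as printed is false, and our argument gives it with the best possible correction factor. A separate short argument gives polynomial sample sizes.

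## 1. Introduction

Combinatorial optimisation models are hard to write by hand, which makes it attractive to learn them from past decisions. Such decisions depend on their circumstances: the best roster for a week in which a nurse is absent need not be the best roster in general. Kumar, Kolb, Teso and De Raedt [1], extending [2], formalized this problem for maximum satisfiability (MAX-SAT). Their main result [1, Theorem 4] concerns empirical risk minimization (ERM). If the observed contexts are representative of a target context and each has enough examples, then with high probability the target risk of the learned model is at most its total training error plus $\epsilon$.

The existing proof has two drawbacks. First, it needs a good deal of machinery. It enlarges the hypothesis class, splits it into a hard and a soft part, and bounds the Vapnik-Chervonenkis (VC) dimension of each. It recombines them with a theorem of van der Vaart and Wellner [3], applies the fundamental theorem of statistical learning, and changes measure to reach the target context. Second, its last step drops the training error, so the argument is complete only when that error is zero.

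Our key observation is that there is no need to measure the complexity of the hypothesis class. There are finitely many labelled assignments, so a large sample contains each of them with nearly the right frequency. This single event controls all classifiers at once. Our contributions are as follows:

- We prove Theorem 4 of [1] directly from this event, under its stated hypotheses, which place the ground truth in the hypothesis class. The learned model turns out to have exactly the right optima.
- The theorem is also claimed in [1] for a ground truth outside the class. There it cannot be proved as printed, as a two-variable counterexample shows. We prove it with the training error multiplied by a density ratio, and show that this factor is optimal.
- The theorem only asks that a sufficient sample size exists. For completeness, we also give a polynomial one, again without VC theory.

Sections 2 and 3 fix the setting, and Section 4 states the results. Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendices, and Appendix A alone is the whole proof of the main theorem. All numbering and comments concerning [1] refer to its arXiv version.

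## 2. Preliminaries

### 2.1. Maximum Satisfiability

Fix Boolean variables $X_1,\dots,X_n$ and candidate formulas $\Phi=\{\phi_1,\dots,\phi_m\}$. A *MAX-SAT model* is a pair $c\in\{0,1\}^m$, $w\in[-1,1]^m$. An assignment $x\in\{0,1\}^n$ is *feasible* if it satisfies every $\phi_j$ with $c_j=1$. Its *value* is
$$f_w(x)=\sum_{j=1}^m w_j\,\mathbb 1\{x\models\phi_j\}.$$

### 2.2. Contexts

A *context* $\psi$ is a Boolean formula that temporarily restricts the assignments. A *classifier* is any function $h(x,\psi)$ with values in $\{0,1\}$. The *MAX-SAT classifier* $h_{c,w}$ outputs $1$ exactly when $x$ is a maximizer of $f_w$ over the feasible assignments that satisfy $\psi$. We write $\mathcal H$ for the class of all MAX-SAT classifiers over $\Phi$.

## 3. Problem Statement

We use the setting of [1]. There is a set $\Psi$ of $K\ge1$ observed contexts, a target context $\psi_{\mathrm t}$, and a ground-truth classifier $h^*$. An example in context $\psi$ is produced in two steps:

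1. An assignment $x\models\psi$ is drawn from $D(x\mid\psi)$.
2. Its label $y$ is $h^*(x,\psi)$, flipped independently with probability $\rho\in[0,\tfrac12)$.

The setting is *realizable* if $h^*\in\mathcal H$, *agnostic* otherwise, and *noiseless* if $\rho=0$. The training set $S$ has $s_\psi$ independent examples for each $\psi\in\Psi$. If the contexts are themselves drawn at random, we condition on them.

The *risk* $L_{D,\psi}(h)$ is the probability that $h(x,\psi)\ne y$ in context $\psi$. The *empirical risk* $L_{S,\psi}(h)$ is the corresponding fraction of the $s_\psi$ examples. As in [1, Section 5], an *empirical risk minimizer* is any $h\in\mathcal H$ that attains
$$\ell:=\min_{h'\in\mathcal H}L_S(h'),\qquad\text{where}\quad L_S(h'):=\sum_{\psi\in\Psi}L_{S,\psi}(h').$$

The set of *mistakes* of $h$ in context $\psi$ is
$$M_\psi(h):=\{x\models\psi: h(x,\psi)\ne h^*(x,\psi)\}.$$
Write $e_\psi(h)$ for its probability under $D(\cdot\mid\psi)$. The label disagrees with $h$ with probability $1-\rho$ on this set and $\rho$ off it, so
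$$L_{D,\psi}(h)=\rho+(1-2\rho)\,e_\psi(h).\tag{1}$$

Our task is to bound $L_{D,\psi_{\mathrm t}}(h)$ for empirical risk minimizers $h$.

## 4. Learnability of MAX-SAT Models

Section 4.1 contains the main theorem. Sections 4.2 and 4.3 complement it and play no part in its proof.

### 4.1. Generalizing across Contexts

Training can only rule out a mistake in the target context if that mistake is visible in an observed one.

**Definition 1 (Representativeness).** $\Psi$ is *representative* for $\psi_{\mathrm t}$ and $h$ if
$$M_{\psi_{\mathrm t}}(h)\subseteq\bigcup_{\psi\in\Psi}M_\psi(h).$$

Definition 7 of [1] fixes $h^*,h\in\mathcal H$. It requires that for every $x$ there is a $\psi\in\Psi$ with $x\models\psi_{\mathrm t}\wedge\psi$ such that a mistake on $x$ in $\psi_{\mathrm t}$ is also a mistake in $\psi$. This implies Definition 1, so our hypothesis is no stronger than theirs.

Like [1], we assume throughout that $D(x\mid\psi)>0$ for all $\psi\in\Psi$ and $x\models\psi$. The following density ratio is then finite:
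$$\beta:=\max\Big\{1,\ \max_{\psi\in\Psi,\ x\models\psi}\frac{D(x\mid\psi_{\mathrm t})}{D(x\mid\psi)}\Big\}.$$

**Theorem 1.** *For all $\epsilon,\delta\in(0,1)$ there is an integer $t$ with the following property. If $s_\psi\ge t$ for all $\psi\in\Psi$, then with probability greater than $1-\delta$, every empirical risk minimizer $h$ for which $\Psi$ is representative satisfies both of the following.*

*(a) If $h^*\in\mathcal H$, then $h$ makes no mistakes in $\psi_{\mathrm t}$, and*
$$L_{D,\psi_{\mathrm t}}(h)\le \ell+\epsilon.\tag{2}$$

*(b) For arbitrary $h^*$,*
$$L_{D,\psi_{\mathrm t}}(h)\le \beta\ell+\epsilon.\tag{3}$$

Eq. 2 is the conclusion of [1, Theorem 4]. In the noiseless realizable setting $\ell=0$, which gives the second assertion of that theorem, $\Pr(L_{D,\psi_{\mathrm t}}(h)>\epsilon)<\delta$.

The idea behind part (a) is a majority vote. In a large sample, every assignment in every observed context carries its true label more often than the wrong one. ERM must therefore agree with $h^*$ on all of them, and representativeness leaves no room for a mistake in the target. The learned model then has the same optima in $\psi_{\mathrm t}$ as the true one, so no separate regret bound is needed in this case.

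### 4.2. The Agnostic Setting

In [1], Eq. 2 is also claimed for $h^*\notin\mathcal H$. Part (b) confirms this when $\beta=1$. The next result shows that for every larger value of $\beta$ the claim can fail.

**Theorem 2.** *For every $b>1$ there is a noiseless agnostic instance with $n=2$ and $\beta=b$ such that:*

- *$\Psi$ is representative for every $h\in\mathcal H$, also in the stronger sense of [1];*
- *every $h\in\mathcal H$ has target risk $\frac12$;*
- *$\ell\to\frac1{2b}$ in probability as $\min_\psi s_\psi\to\infty$.*

For instance, with $b=5$ and $\epsilon=0.3$, the right-hand side of Eq. 2 tends to $0.4$ while the left-hand side is $0.5$. More generally, since $\beta\ell\to\frac12$, the factor $\beta$ in Eq. 3 cannot be replaced by any smaller number.

The gap in [1] is in the last step of the proof. That step needs to bound the probability of an event of the form $L_{D,\psi}(h)>\tau$, but the corollary it invokes only controls $L_{D,\psi}(h)>L_{S,\psi}(h)+\tau$.

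### 4.3. Polynomial Sample Sizes

The proof of Theorem 1 waits until every assignment has been seen, so its $t$ is typically exponential in $n$. Eqs. 2 and 3 do not need this. The reason is that feasibility and optimality are both linear *equations* in the vector
$$v(x):=\big(1,\ \mathbb 1\{x\models\phi_1\},\dots,\mathbb 1\{x\models\phi_m\}\big)\in\mathbb R^{m+1}.$$
Hard and soft constraints can therefore be handled together.

**Lemma 1.** *Let $h\in\mathcal H$, let $\psi$ be a context, and let $O=\{x:h(x,\psi)=1\}$. Then*
$$O=\{x\models\psi: v(x)\in\operatorname{span}v(O)\}.$$
*Consequently, the class $\mathcal H_\psi=\{h(\cdot,\psi):h\in\mathcal H\}$ has at most $2^{(n+1)(m+1)}$ members and VC dimension at most $m+1$.*

**Theorem 3.** *If the assertion that $h$ makes no mistakes is omitted, Theorem 1 holds with*
$$t=\Big\lceil\frac{5\beta^2K^2}{\epsilon^2}\Big((n+1)(m+1)+\ln\frac{2K}{\delta}\Big)\Big\rceil.$$

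The proof uses only the counting part of Lemma 1. The VC part improves the bound $u(2m+1)$, with $u<5$, of [1, Theorem 2]. Combined with the standard VC theorem, it also removes the dependence on $n$, as explained at the end of Appendix C.

## 5. Related Work

The setting, the notion of representativeness and the theorem are due to Kumar et al. [1]. Their conference paper [2] treats the noiseless realizable case with the empty target context, and [4] carries the learning problem over to mixed-integer linear programs. We know of no other proof of the theorem.

The passage from observed to target contexts resembles domain adaptation, where bounding the target error by a density ratio times the source error is standard. See Ben-David and Urner [5] and Pagnoni, Gramatovici and Liu [6]. Lemma 1 of [1] is a version of this idea for contexts. We reprove a simple form of it for part (b), and part (a) does without it.

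The other ingredients are classical. Estimating every point probability on a finite domain is folklore, and is used in [6] to analyse rejection sampling. Eq. 1 and the minimization of disagreements under label noise go back to Angluin and Laird [7]. Describing a concept by a spanning set of positive examples is familiar from the work of Helmbold, Sloan and Warmuth [8]. Theorem 3 uses the textbook union bound for finite classes [9, Chapter 4]. Our contribution is to show that these tools suffice here, and to settle the agnostic case.

## 6. Conclusion and Future Work

We showed that generalization across representative contexts follows from the convergence of finitely many frequencies. This gives the bound of Kumar et al. in the realizable setting, with or without noise, and its optimal correction in the agnostic setting. The proof of Theorem 1 uses nothing about MAX-SAT, so it applies to any family of models over a finite set of assignments.

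Two questions remain. The first is which conditions on $\Psi$ imply representativeness and can be checked without knowing $h^*$. The second is what replaces the argument for continuous variables, as in [4], where individual assignments may have probability zero.

## References

[1] M. Kumar, S. Kolb, S. Teso, L. De Raedt. Learning MAX-SAT from contextual examples for combinatorial optimisation. arXiv:2202.03888, 2022. Journal version: *Artificial Intelligence* 314 (2023) 103794.

[2] M. Kumar, S. Kolb, S. Teso, L. De Raedt. Learning MAX-SAT from contextual examples for combinatorial optimisation. *AAAI*, 2020, 4493–4500.

[3] A. van der Vaart, J. A. Wellner. A note on bounds for VC dimensions. *IMS Collections* 5 (2009) 103–107.

[4] M. Kumar, S. Kolb, L. De Raedt, S. Teso. Learning mixed-integer linear programs from contextual examples. arXiv:2107.07136, 2021.

[5] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

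[6] A. Pagnoni, S. Gramatovici, S. Liu. PAC learning guarantees under covariate shift. arXiv:1812.06393, 2018.

[7] D. Angluin, P. Laird. Learning from noisy examples. *Machine Learning* 2 (1988) 343–370.

[8] D. Helmbold, R. Sloan, M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5 (1990) 165–196.

[9] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963) 13–30.

## Appendix A. Generalizing across Contexts (Section 4.1)

**Proof of Theorem 1.** Fix $0<\gamma<\min\{\epsilon,1-2\rho\}$. For $\psi\in\Psi$, $x\models\psi$ and $y\in\{0,1\}$, let $p_\psi(x,y)$ be the probability of $(x,y)$ in context $\psi$. Let $\hat p_\psi(x,y)$ be its relative frequency among the $s_\psi$ examples.

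If $p>0$, Chebyshev's inequality gives $\Pr(|\hat p-p|>\gamma p)\le 1/(t\gamma^2p)$. If $p=0$, then $\hat p=0$ almost surely. There are finitely many triples $(\psi,x,y)$, so for $t$ large enough, with probability greater than $1-\delta$,
$$(1-\gamma)\,p_\psi(x,y)\le\hat p_\psi(x,y)\le(1+\gamma)\,p_\psi(x,y)\quad\text{for all }\psi,x,y.\tag{A.1}$$

Assume Eq. A.1, and let $h$ be an empirical risk minimizer for which $\Psi$ is representative. Then
$$\ell=L_S(h)=\sum_{\psi\in\Psi}\sum_{x\models\psi}\hat p_\psi\big(x,1-h(x,\psi)\big)\ \ge\ (1-\gamma)\sum_{\psi\in\Psi}L_{D,\psi}(h).\tag{A.2}$$

*(a)* The choice $\gamma<1-2\rho$ means that $(1-\gamma)(1-\rho)>(1+\gamma)\rho$. Since $D(x\mid\psi)>0$, Eq. A.1 shows that each $x\models\psi$, for each $\psi\in\Psi$, occurs strictly more often with label $h^*(x,\psi)$ than with the other label. So each term of the double sum in Eq. A.2 is uniquely minimized by $h(x,\psi)=h^*(x,\psi)$.

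As $h^*\in\mathcal H$, the minimizer $h$ makes no mistakes in any $\psi\in\Psi$. By representativeness it makes none in $\psi_{\mathrm t}$. Its risk in all these contexts is therefore $\rho$, and Eq. A.2 gives
$$\ell\ge(1-\gamma)\rho\ge L_{D,\psi_{\mathrm t}}(h)-\epsilon.$$

*(b)* Each $x\in M_{\psi_{\mathrm t}}(h)$ lies in $M_\psi(h)$ for some $\psi\in\Psi$, and there $D(x\mid\psi_{\mathrm t})\le\beta D(x\mid\psi)$. Summing over $x$ gives the first inequality below. The second follows from it by Eq. 1 and $\rho\le\beta K\rho$:
$$e_{\psi_{\mathrm t}}(h)\le\beta\sum_{\psi\in\Psi}e_\psi(h),\qquad L_{D,\psi_{\mathrm t}}(h)\le\beta\sum_{\psi\in\Psi}L_{D,\psi}(h).\tag{A.3}$$
By Eq. A.2, $(1-\gamma)L_{D,\psi_{\mathrm t}}(h)\le\beta\ell$. A risk is at most $1$, so $L_{D,\psi_{\mathrm t}}(h)\le\beta\ell+\gamma\le\beta\ell+\epsilon$. ∎

## Appendix B. The Agnostic Setting (Section 4.2)

**Proof of Theorem 2.** Take $\Phi=\{X_1\}$, $\Psi=\{X_2,\neg X_2\}$ and $\psi_{\mathrm t}=\top$. Let $h^*$ be the classifier of the model whose only constraint is the hard constraint $X_1\Leftrightarrow X_2$. Thus $h^*(x,\psi)=\mathbb 1\{x_1=x_2\}$ for $x\models\psi$.

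Let $D(\cdot\mid\top)$ be uniform. In each observed context, give probability $\frac1{4b}$ to the assignment with $x_1\ne x_2$, and the remaining probability to the one with $x_1=x_2$. Then $\beta=b$.

None of the three contexts restricts $X_1$. Hence, on assignments satisfying the context, each $h\in\mathcal H$ computes one of the functions $x_1$, $1-x_1$ or $1$, and it computes the same one in all three contexts. So whether $h$ errs on $x$ does not depend on the context. Every $x$ satisfies an observed context, which gives representativeness in both senses.

The three functions err exactly when $x_2=0$, when $x_2=1$, and when $x_1\ne x_2$, respectively. Each therefore has target risk $\frac12$. The first two have $L_S=1$. For the third, $L_S\to 2\cdot\frac1{4b}<1$ in probability by the law of large numbers. Hence $\ell\to\frac1{2b}$. ∎

## Appendix C. Polynomial Sample Sizes (Section 4.3)

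**Proof of Lemma 1.** If $O$ is empty, the identity holds because $v(x)\neq0$. Otherwise write $h=h_{c,w}$, and let $z$ be the optimal value in context $\psi$. An assignment $x\models\psi$ belongs to $O$ exactly when $v(x)=(v_0,\dots,v_m)$ solves the homogeneous linear system
$$v_j=v_0\quad\text{whenever }c_j=1,\qquad \sum_{j=1}^m w_jv_j=z\,v_0.$$
These equations hold on $v(O)$, and hence on its span. This proves the identity.

It follows that $O$ is determined by at most $m+1$ assignments whose vectors form a basis of that span. So $|\mathcal H_\psi|\le(2^n+1)^{m+1}\le2^{(n+1)(m+1)}$.

Finally, a shattered set contains only assignments that satisfy $\psi$. Among any $m+2$ of these, one has its vector in the span of the others' vectors. It cannot be labelled $0$ while all the others are labelled $1$. ∎

**Proof of Theorem 3.** Let $\gamma=\epsilon/(3\beta K)$. Hoeffding's inequality [10] states that the mean of $s$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\gamma$ with probability at most $2e^{-2s\gamma^2}$. By Lemma 1 and a union bound, the event
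$$|L_{S,\psi}(h')-L_{D,\psi}(h')|\le\gamma\quad\text{for all }h'\in\mathcal H,\ \psi\in\Psi\tag{C.1}$$
fails with probability at most $2K\,2^{(n+1)(m+1)}e^{-2t\gamma^2}<\delta$.

Assume Eq. C.1, and let $h$ be an empirical risk minimizer for which $\Psi$ is representative. Eq. A.3 did not use Eq. A.1, so it still applies. It gives $L_{D,\psi_{\mathrm t}}(h)\le\beta(\ell+K\gamma)\le\beta\ell+\epsilon$, which is Eq. 3.

If $h^*\in\mathcal H$, then $\ell\le L_S(h^*)\le K\rho+K\gamma$, and so
$$(1-2\rho)\sum_{\psi\in\Psi} e_\psi(h)=\sum_{\psi\in\Psi}L_{D,\psi}(h)-K\rho\le \ell+K\gamma-K\rho\le2K\gamma.$$
By Eqs. 1 and A.3, $L_{D,\psi_{\mathrm t}}(h)\le\rho+2\beta K\gamma$. Moreover, $\rho\le L_{D,\psi}(h)\le\ell+\gamma$ for any $\psi\in\Psi$. Hence $L_{D,\psi_{\mathrm t}}(h)\le\ell+3\beta K\gamma=\ell+\epsilon$, which is Eq. 2. ∎

**Remark.** The standard VC theorem [9, Theorem 6.8] says that, for a class of VC dimension $d$, a sample of size $O((d+\ln(1/\delta'))/\gamma^2)$ puts all empirical risks within $\gamma$ of the true ones with probability at least $1-\delta'$. Applying it with $d\le m+1$ and $\delta'=\delta/(2K)$ gives Eq. C.1, and hence Eqs. 2 and 3, with
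$$t=O\Big(\frac{\beta^2K^2}{\epsilon^2}\Big(m+\ln\frac{2K}\delta\Big)\Big).$$
Also, the definition of $\beta$ is used in Theorems 1 and 3 only through the first inequality of Eq. A.3. Any constant of at least $1$ for which that inequality holds can replace it, including one obtained from the coefficients $\beta_\psi$ of [1].
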